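# Which Causal Factors Need Labels? Generic Identifiability from Partial Annotation and Shifting Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised methods for causal disentanglement, such as DEAR, annotate every factor they aim to recover. We determine which annotations can be dropped when unlabeled data come from several environments that change only the laws of the exogenous variables. The generator is an arbitrary smooth embedding, and the mechanisms are smooth, nonparametric and invertible in their noise. The number of factors is known, and all results are at the population level.

A factor is *surrounded* if one of its parents is also a parent of all its children. If such a factor is unlabeled, no number of these environments identifies it. Conversely, suppose that all surrounded factors are labeled and that $n$ factors are unlabeled. We prove that $n+4$ environments suffice when the mechanisms and environments are generic. Every fitting model whose graph is no larger than the true one, as measured by a parameter count, has the true graph. It also recovers every factor up to a scalar reparametrization, except that certain unlabeled roots may trade places with the noise of a child. With $n-1$ or fewer environments, no model is identifiable. Genericity cannot be omitted, since the conclusion fails for some linear models.

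**Keywords:** disentanglement, causal representation learning, weak supervision, identifiability

## 1 Introduction

Let an observation $x\in\mathbb R^d$ be generated from causally related factors $\xi_1,\dots,\xi_m$. A bidirectional generative model consists of an encoder, which maps $x$ to a code $z$, and a generator, which maps the code back. The code is disentangled if each factor is represented by one coordinate. If the model also contains the correct structural causal model (SCM), it can generate data under interventions that were never observed.

Shen et al. (2022) introduced DEAR, which learns such a model by combining an SCM prior with a supervised loss. Its guarantee needs annotations of all $m$ factors and at least their causal ordering. The supervised loss alone determines each coordinate, so the guarantee says nothing about a factor without annotations. The authors proposed three ways to weaken this supervision: labeling only some factors, using an auxiliary variable such as a class or time index, and learning the graph without an ordering. They also described direct labels and auxiliary variables as complementary.

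We take up the three proposals together. An auxiliary variable indexes environments, and each environment changes the laws of the exogenous variables of the SCM. Such environments cannot identify dependent factors on their own, because the exogenous variables explain the data equally well with an empty graph. Labels from a single environment also fail once two factors are unlabeled. We show that the combination succeeds, and that labels on effects then determine their unlabeled causes.

Our contributions are as follows.

- We show that every surrounded factor must be labeled, and that $n$ unlabeled factors cannot be identified from $n-1$ environments (Proposition 4).
- We prove that, for generic smooth mechanisms and environments, labels on the surrounded factors and $n+4$ environments suffice (Theorem 5). Among models whose graph is no larger than the true one, they identify the graph and all factors, up to an explicit ambiguity at certain roots. The competing model need not be generic.
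- We deduce that a DEAR-type objective learns these factors with no causal ordering given. When the root ambiguity is absent, it also learns every interventional distribution of the data (Corollaries 7 and 8).

Thus, once the surrounded factors are labeled, one further labeled factor is worth one environment, up to an additive constant. For a triangle-free graph with one sink, one labeled factor is enough, whatever the value of $m$. Throughout, we count annotated factors, not annotated samples.

**Notation.** Smooth means $C^\infty$. For a node $j$ of a directed acyclic graph (DAG), $\mathrm{pa}(j)$ is its set of parents and $\mathrm{fam}(j)=\mathrm{pa}(j)\cup\{j\}$ is its family. A root has no parents, and $J$ is the set of non-roots. For real functions $a,b$ of $x$, we write $a\sim b$ if $a=g(b)$ for a diffeomorphism $g$ of $\mathbb R$.

**Definition 1.** A node $j$ is *surrounded* if some parent of $j$ is a parent of every child of $j$. A root $r$ is *private* if it has a child $j$, called its *partner*, such that $\mathrm{fam}(j)\subseteq\mathrm{fam}(c)$ for every child $c$ of $r$.

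In particular, every sink that has a parent is surrounded, and every root with exactly one child is private.

**Roadmap.** Section 2 reviews related work. Section 3 gives the setting and the obstructions. Section 4 states the main theorem and its consequences, and Section 5 gives examples. Section 6 concludes. The proofs are in Appendix A.

## 2 Related work

**Disentanglement with labels.** Locatello et al. (2020), Yang et al. (2021) and Shen et al. (2022) supervise the factors to be recovered. Shu et al. (2020) show that labeling a subset of factors makes the corresponding coordinates consistent with them. These results do not identify a collection of unlabeled causal factors.

**Auxiliary variables.** Hyvärinen et al. (2019) and Khemakhem et al. (2020) identify latent variables that are independent given an auxiliary variable. In our setting, these are the exogenous variables. Monti et al. (2019) and Montagna and Locatello (2026) use shifting noise to learn a graph among observed variables, which corresponds to labeling every factor.

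**Interventions and changing mechanisms.** Nonparametric identification is possible from counterfactual pairs (Brehmer et al., 2022) or from two perfect interventions per node (von Kügelgen et al., 2023; Varıcı et al., 2024). Surrounded nodes were introduced by Varıcı et al. (2023), and Jin and Syrgkanis (2023) showed that they are an intrinsic obstruction for soft interventions. Proposition 4(a) is that obstruction in our setting.

For general environments and nonparametric generators, Zhang et al. (2024) recover the Markov network. Ng et al. (2025) recover the DAG of additive Gaussian and heteroscedastic noise models, and the factors up to surrounding parents. Both need at least $2m+M+1$ environments, where $M$ is the number of edges of the Markov network. Their variability conditions fail in our setting whenever $M>0$. Indeed, by (2) below, the first and second derivatives of the log-likelihood ratios at a point span at most $2m$ dimensions.

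**Partially measured networks.** Adams et al. (2021) characterize identifiability of partially observed linear causal models. The exchange of a hidden root with a noise variable is known in linear non-Gaussian models (Hoyer et al., 2008). Closest in spirit to our theorem is the work of Vizuete and Hendrickx (2024), who show that measuring the sinks identifies a class of nonlinear networks. They assume a known graph, controlled inputs and mechanisms that are additive over edges. We make none of these three assumptions.

**Techniques.** The principle that a generic function is not a superposition of smooth functions of fewer variables goes back to Hilbert's thirteenth problem. Lemma 9 is a differential form of the elimination used in the Darmois–Skitovich theorem (Kagan et al., 1973). Lemma 10 uses the classical Ore property of differential operators. Exploiting algebraic independence through field derivations is standard in transcendence theory (see, e.g., Ax, 1971).

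## 3 Problem setting

### 3.1 Generative model

Fix $m$, a nuisance dimension $m_0\ge0$, and environments $u=0,\dots,K$. A *model* has four parts.

1. A DAG $\mathcal G$ on $\{1,\dots,m\}$.
2. Structural equations, written in solved form as
$$\epsilon_j=e_j(\xi_{\mathrm{fam}(j)}).\tag{1}$$
Each $e_j$ is smooth, and is a diffeomorphism of $\mathbb R$ in $\xi_j$ when the parents are fixed. For a root we normalize $\epsilon_j=\xi_j$.
3. Smooth positive densities $p_{uj}$ on $\mathbb R$. In environment $u$, the $\epsilon_j$ are independent with densities $p_{uj}$.
4. A generator $G$, which is a diffeomorphism from $\mathbb R^{m+m_0}$ onto the data manifold $\mathcal X\subseteq\mathbb R^d$. We observe $x=G(\xi,\omega)$, where $\omega$ is standard Gaussian and independent of $\epsilon$ in every environment.

The variable $\omega$ plays the role of the extra dimensions in DEAR's composite prior. The encoder is $G^{-1}$, so $\xi$ and $\epsilon$ are functions of $x$. The map $\xi\mapsto\epsilon$ is a diffeomorphism of $\mathbb R^m$.

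Put $\ell_{uj}=\log(p_{uj}/p_{0j})$ and $\ell_j=(\ell_{1j},\dots,\ell_{Kj})^\top$. The log-likelihood ratios of the environments against environment $0$ form the vector
$$L=\sum_{j=1}^m\ell_j(\epsilon_j).\tag{2}$$

### 3.2 Partial supervision

Let $S$ be the set of labeled factors, and let $n=m-|S|$. For $s\in S$ we observe, in environment $0$, a square-integrable annotation $y_s$ with $\mathbb E(y_s\mid x)=\xi_s$. At the population level, this determines $\xi_s$ as a function of $x$.

The factors of a competing model are denoted by $z$, and its other parts carry hats.

**Definition 2 (Fit).** A model *fits* the true model if it gives the same law of $x$ in every environment and $z_s=\xi_s$ for all $s\in S$.

**Definition 3 (Recovery).** A model *recovers* the true model if there is a graph isomorphism $\pi:\mathcal G\to\hat{\mathcal G}$, fixing $S$ pointwise, such that
$$z_{\pi(i)}\sim\xi_i,\qquad \hat\epsilon_{\pi(i)}\sim\epsilon_i\qquad\text{for all } i.$$
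It recovers the true model *up to private roots* if these relations hold with the following exception. For some unlabeled private roots $r$, with distinct partners $j$, we may instead have
$$z_{\pi(r)}=\hat\epsilon_{\pi(r)}\sim\epsilon_j,\qquad \hat\epsilon_{\pi(j)}\sim\xi_r .$$

In the exceptional case the model still computes $\xi_r$, but treats it as the noise of its partner. The graph and all non-root factors are recovered in both cases.

### 3.3 Unidentifiability with too little supervision

**Proposition 4.** *Consider any true model. In either of the following cases, some model with the same graph fits it but does not recover it, even up to private roots:*

*(a) some surrounded node is unlabeled;*

*(b) $K\le n-2$.*

*Moreover, let $r$ be an unlabeled private root with partner $j$. If $e_j$ is also a diffeomorphism in $\xi_r$ when its other arguments are fixed, then some fitting model with the same graph exchanges $\xi_r$ and $\epsilon_j$.*

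## 4 Causal disentanglement from partial annotation

### 4.1 Identifiability

We measure a graph by
$$\mathrm{size}(\mathcal G)=\sum_{j=1}^m(m+1)^{|\mathrm{pa}(j)|}.$$
This is proportional to the number of parameters of a Bayesian network with $m+1$ states per node. It orders graphs lexicographically by their in-degrees, largest first.

Our nondegeneracy condition concerns the derivatives
$$\partial^\alpha e_j(\xi_{\mathrm{fam}(j)})\quad(j\in J,\ |\alpha|\ge1),\qquad \ell_{uj}^{(h)}(\epsilon_j)\quad(1\le u\le K,\ 1\le j\le m,\ h\ge1),\tag{3}$$
where $\alpha$ is supported on $\mathrm{fam}(j)$. We regard them as functions of $\xi$.

**Theorem 5 (Identifiability).** *Suppose that $S$ contains every surrounded node of $\mathcal G$ and that $K\ge n+3$. There is a nonzero polynomial $Q$ in finitely many of the quantities (3), depending only on $(\mathcal G,S,K)$, with the following property.*

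*If the true model has graph $\mathcal G$ and satisfies $Q\ne0$ on a dense set of points $\xi$, then every fitting model with $\mathrm{size}(\hat{\mathcal G})\le\mathrm{size}(\mathcal G)$ recovers it up to private roots. In particular, recovery is exact if no private root is unlabeled.*

We call a true model *generic* if it satisfies this condition on $Q$. The condition involves neither the generator nor the competing model. Our proof shows that $Q$ exists without writing it out. The next result justifies the term.

**Proposition 6 (Genericity).** *Under the hypotheses of Theorem 5 on $(\mathcal G,S,K)$, every model has a finite-dimensional random perturbation that is generic with probability one. The perturbation can be made arbitrarily small in the smooth topology on compact sets. If the $e_j$ and $\ell_{uj}$ are real analytic, the model is generic as soon as $Q\neq0$ at one point.*

The proof of Theorem 5 has three stages. First, a competitor that reproduces a generic model must also reproduce all its infinitesimal perturbations. Second, a perturbation of mechanism $j$ is an arbitrary function of $\xi_{\mathrm{fam}(j)}$, so some family of the competitor must contain these variables. The main difficulty is that a small family could hide inside a larger one. We exclude this by showing that, once the surrounded nodes are labeled, a general perturbation of one mechanism cannot be imitated by changing the other mechanisms and the generator. Third, the size bound forces the families of the two models to coincide, and their intersections give the individual factors.

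### 4.2 Formulation

Let $q_u$ be the law of the data in environment $u$, and let $\hat q_u$ be its law under a candidate model. For $\lambda>0$, consider
$$\sum_{u=0}^K D_{\mathrm{KL}}(q_u,\hat q_u)+\lambda\sum_{s\in S}\mathbb E\,\big(z_s(x)-y_s\big)^2.\tag{4}$$
This is the DEAR objective for an invertible generator, summed over environments and supervised on $S$ only.

**Corollary 7.** *Assume the hypotheses of Theorem 5, with a generic true model. Among the global minimizers of (4) over all models, every one whose graph has the smallest size recovers the true model up to private roots. So does every global minimizer over the models with graph $\mathcal G$.*

### 4.3 Generation from interventional distributions

**Corollary 8.** *In Corollary 7, suppose that no private root is unlabeled, and write $z_{\pi(i)}=g_i(\xi_i)$. In every environment, the law of $x$ under any intervention $\mathrm{do}(\xi_i=c_i,\ i\in I)$ equals its law in the learned model under $\mathrm{do}(z_{\pi(i)}=g_i(c_i),\ i\in I)$. If $m_0=0$, the two models also give the same counterfactual for each individual observation.*

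The set $I$ may consist of factors that were never annotated.

## 5 Examples

**One labeled factor.** Suppose that the skeleton of $\mathcal G$ has no triangle. Then the surrounded nodes are exactly the sinks that have a parent, and the private roots are exactly the roots with one child. If there is a single sink, its label and $m+3$ environments identify a generic model in the sense of Theorem 5. Recovery is exact if every root has at least two children.

**The Pendulum graph.** In this graph of Shen et al. (2022), two angles are both parents of two shadow variables. Neither angle is private. For generic noisy mechanisms on this graph, labels on the shadow variables and six environments therefore recover both angles and all four edges.

**The size bound cannot be omitted.** Take a chain $1\to\dots\to m$ with $m\ge3$ and $S=\{m\}$. Set $z_i=\epsilon_i$ for $i<m$ and $z_m=\xi_m$, and make every other node a parent of $m$. This model fits for every $K$, but has the wrong graph.

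**Genericity cannot be omitted.** Let $S=\{1,4\}$ and
$$\xi_1=\epsilon_1,\quad \xi_2=\xi_1+\epsilon_2,\quad \xi_3=\xi_1+\epsilon_3,\quad \xi_4=\xi_2+\xi_3+\epsilon_4 .$$
Only node $4$ is surrounded. Yet replacing $\xi_2,\xi_3$ by $\xi_2+\xi_1/2$ and $\xi_3-\xi_1/2$ gives a fitting model on the same graph, for any environments. A similar example appears in Vizuete and Hendrickx (2024). These equations belong to DEAR's family of SCMs, which are linear after elementwise transformations. Such mechanisms can therefore need more labels than generic ones.

## 6 Conclusion

For generic smooth models whose environments change only the exogenous laws, the factors that need labels are the surrounded ones, apart from the ambiguity at private roots. Every other factor can be left unlabeled at the cost of one environment, and the graph need not be supplied.

Several questions remain. The number of environments needed lies between $n$ and $n+4$, and we have not determined it exactly. We give no finite-sample or optimization guarantee. Finally, $Q$ may vanish identically on a restricted class such as additive noise models, so such classes need a separate analysis.

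## Appendix A. Proofs

We number the nodes of the true graph so that parents precede their children.

### A.1 Preliminaries

Let $\Bbbk$ be a field of characteristic zero, let $R=\Bbbk[[\xi_1,\dots,\xi_m]]$, and let $\mathbb F$ be the fraction field of $R$. Write $\partial_i=\partial/\partial\xi_i$, and let $\mathcal D=\mathbb F[\partial_1,\dots,\partial_m]$ be the ring of linear differential operators. Elements of $\mathbb F$ act by multiplication, and products in $\mathcal D$ are compositions.

A *coordinate system* consists of $m$ elements of $R$ with zero constant terms and independent linear parts. A *block of dimension $r\geq1$* is a subring $W=\Bbbk[[t_1,\dots,t_r]]$, where $t$ extends to a coordinate system $(t,s)$. An inclusion of blocks $W\subseteq W'$ implies $\dim W\le\dim W'$. If the dimensions are equal, then $W=W'$ by the formal inverse function theorem.

For $P\in\mathcal D$, the restriction $P|_W:W\to\mathbb F$ is obtained by writing $P$ in the coordinates $(t,s)$ and deleting the terms with an $s$-derivative. It is thus represented by an element of $\mathbb F[\partial_t]$. This ring has no zero divisors, because principal symbols multiply.

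A nonzero $P\in\mathbb F[\partial_t]$ cannot annihilate all elements of $W$ with zero constant term. To see this, let $c_\alpha\partial_t^\alpha$ be a nonzero term of lowest order in $P\circ t_1$. Then $P(t_1t^\alpha)=\alpha!\,c_\alpha\neq0$. In particular, the representation of a restriction is unique.

**Lemma 9 (Elimination).** *Let $W,W_1,\dots,W_q$ be blocks with $W\not\subseteq W_k$ for all $k$. Let $P,P_1,\dots,P_q\in\mathcal D$ with $P|_W\ne0$. Then some $M\in\mathcal D$ satisfies $(MP)|_W\ne0$ and $(MP_k)|_{W_k}=0$ for all $k$.*

*Proof.* Left multiplication preserves vanishing restrictions, so it suffices to treat $q=1$ and iterate.

Extend the generators of $W_1$ to a coordinate system. Since $W\not\subseteq W_1$, the derivative $X$ along one of the added coordinates satisfies $Xt_a\ne0$ for some generator $t_a$ of $W$.

On $W_1$, composing with $X$ only differentiates coefficients. The operators $(X^iP_1)|_{W_1}$, $i\ge0$, therefore have bounded order and are linearly dependent over $\mathbb F$. Let $M=\sum_i c_iX^i$ give a nontrivial dependence.

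On $W$, composing with $X$ multiplies the principal symbol by the nonzero linear form $\sum_a(Xt_a)\tau_a$. Hence the operators $(X^iP)|_W$ are nonzero and have distinct orders. It follows that $(MP)|_W\ne0$. ∎

**Lemma 10 (Equal kernels).** *Let $\mathcal N$ be a left $\mathcal D$-module, and let $\phi,\hat\phi$ be $\mathcal D$-linear maps from $\mathcal N$ to the module of restrictions to a block $W$. If $\phi\ne0$ and $\ker\hat\phi\subseteq\ker\phi$, then the two kernels are equal.*

*Proof.* Choose $N_1$ with $\phi(N_1)\ne0$, and suppose that $\phi(N_2)=0$ but $\hat\phi(N_2)\ne0$. Consider the $\mathbb F$-linear map
$$(A,B)\mapsto A\hat\phi(N_1)-B\hat\phi(N_2)$$
on pairs in $\mathbb F[\partial_t]$ of order at most $h$. With $r=\dim W$, its domain has dimension $2\binom{h+r}{r}$. Its range has dimension at most $\binom{h+h_0+r}{r}$ for a fixed $h_0$. For large $h$, it therefore has a nonzero kernel element $(A,B)$.

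Since $\hat\phi(N_2)\neq0$ and there are no zero divisors, $A\ne0$. Then $AN_1-BN_2$ lies in $\ker\hat\phi$, while its image under $\phi$ is $A\phi(N_1)\ne0$. This is a contradiction. ∎

### A.2 Proof of Proposition 4

(a) Let $j\notin S$, and let $p$ be a parent of $j$ and of all its children. Put $z_j=\xi_j+\xi_p$, and $z_i=\xi_i$ for $i\ne j$. Substitute $\xi_j=z_j-z_p$ in (1) and in the generator. Every family containing $j$ contains $p$, so the graph is unchanged. The exogenous variables, labels and data laws are also unchanged. No coordinate of $z$ is a function of the non-root factor $\xi_j$ alone.

(b) The map $O=(\xi_S,L)$ has at most $m-2$ components. Near a point where its rank is maximal, the constant rank theorem gives coordinates $t$ in which $O$ does not depend on $t_1,t_2$. Let $\rho$ be the density of the factors in environment $0$, in these coordinates. Choose a nonzero smooth function $h$ with compact support in the chart, and set
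$$Y=\rho^{-1}\big((\partial_{t_2}h)\,\partial_{t_1}-(\partial_{t_1}h)\,\partial_{t_2}\big).$$
For a small time, the flow $\Phi$ of $Y$ is not the identity. It preserves $O$ and the law in environment $0$, and hence the law in every environment.

Keep the SCM and use the generator $G(\Phi^{-1}(z),\omega)$. This model fits. The map $\epsilon\mapsto\hat\epsilon$ is conjugate to $\Phi$, so it is the identity outside a compact set but not everywhere. Recovery, even up to private roots, would make this map elementwise up to a permutation. Since $m\ge2$, such a map is the identity everywhere if it is the identity outside a compact set. Recovery therefore fails.

For the last assertion, put $z_r=\epsilon_j$, and $z_i=\xi_i$ for $i\ne r$. Solving equation $j$ for $\xi_r$ gives $\xi_r=\hat e_j(z_{\mathrm{fam}(j)})$. This function is a diffeomorphism in $z_j$, because $e_j$ is a diffeomorphism in each of $\xi_j$ and $\xi_r$. Substitute it in the generator and in the equations of the other children of $r$, whose parent sets contain $\mathrm{fam}(j)$. Exchanging the laws of the two exogenous variables completes the construction. ∎

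### A.3 A formal version of Theorem 5

Assume the hypotheses of Theorem 5 on $(\mathcal G,S,K)$, and let $\mathrm{size}(\hat{\mathcal G})\le\mathrm{size}(\mathcal G)$. Write $\hat J$ for the non-roots of $\hat{\mathcal G}$ and $\widehat{\mathrm{fam}}$ for its families.

In this subsection, $e_j,\ell_{uj},\hat e_k,\hat\ell_{uk}$ are formal power series over $\Bbbk$ in their respective arguments, with zero constant terms. Roots are normalized as before. The coefficient of $z_k$ in $\hat e_k$ is nonzero. The tuple $z$ is a coordinate system with $z_s=\xi_s$ for $s\in S$. Writing $\epsilon_j=e_j(\xi)$ and $\hat\epsilon_k=\hat e_k(z)$, we assume
$$L=\sum_j\ell_j(\epsilon_j)=\sum_k\hat\ell_k(\hat\epsilon_k).\tag{5}$$
Define the blocks
$$W_j=\Bbbk[[\xi_{\mathrm{fam}(j)}]],\quad \hat W_k=\Bbbk[[z_{\widehat{\mathrm{fam}}(k)}]],\quad U_j=\Bbbk[[\epsilon_j]],\quad \hat U_k=\Bbbk[[\hat\epsilon_k]].$$

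**Proposition 11.** *Suppose that the coefficients of positive degree of the series $e_j$ ($j\in J$) and $\ell_{uj}$ are algebraically independent over $\mathbb Q$. Then there is a bijection $\kappa:J\to\hat J$ with $W_j=\hat W_{\kappa(j)}$, and every $U_j$ equals some $\hat U_k$.*

We assume this independence for the rest of the subsection. The series (3) are then algebraically independent elements of $R$, because their constant terms are.

Put $\mu_j=\ell_j'(\epsilon_j)$ and $\hat\mu_k=\hat\ell_k'(\hat\epsilon_k)$. For $N\in\mathcal D^K$ and $w\in\mathbb F^K$, let $N\cdot w=\sum_uN_u\circ w_u\in\mathcal D$. Define the left $\mathcal D$-module
$$\mathcal M=\{N\in\mathcal D^K:\ N\cdot\partial_iL=0\text{ for all }i\notin S\}.$$
Its elements annihilate the changes in $L$ caused by infinitesimal changes of coordinates that keep the labels fixed. For $j\in J$ and $k\in\hat J$, define $\mathcal D$-linear maps on $\mathcal M$ by
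$$\phi_j(N)=(N\cdot\mu_j)|_{W_j},\qquad \hat\phi_k(N)=(N\cdot\hat\mu_k)|_{\hat W_k}.$$

**Lemma 12 (Transfer).** *Let $N\in\mathcal M$. Suppose that $\hat\phi_k(N)=0$ for all $k\in\hat J$, and that $N_u|_{\hat U_k}=0$ for all $u,k$. Then $\phi_j(N)=0$ for all $j\in J$, and $N_u|_{U_j}=0$ for all $u,j$.*

*Proof.* In characteristic zero, any assignment of values in $\Bbbk$ to algebraically independent elements extends to a derivation $\delta$ of $\Bbbk$ (Lang, 2002, Chapter VIII, §5). Apply such a derivation to the coefficients in (5). The chain rule gives
$$\sum_{j\in J}\mu_j\,(\delta e_j)(\xi)+\sum_j(\delta\ell_j)(\epsilon_j)
=\sum_{k\in\hat J}\hat\mu_k\,(\delta\hat e_k)(z)+\sum_k(\delta\hat\ell_k)(\hat\epsilon_k)+YL,$$
where $Y=\sum_k(\delta z_k)\,\partial/\partial z_k$. For $s\in S$ we have $Y\xi_s=\delta z_s=0$. Hence $Y$ is a combination of the $\partial_i$ with $i\notin S$.

Apply $N_u$ to component $u$ and sum over $u$. By hypothesis, the right side becomes zero. On the left, the series $\delta e_j$ and $\delta\ell_{uj}$ can be chosen arbitrarily with zero constant terms. Taking all but one of them to be zero gives each assertion. ∎

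The next lemma concerns only the true model. It is where the labels on surrounded nodes and the number of environments enter.

**Lemma 13 (Isolation).**

*(a) For each $j\in J$, some $N^j\in\mathcal M$ satisfies $\phi_j(N^j)\ne0$ and $\phi_l(N^j)=0$ for all $l\in J\setminus\{j\}$.*

*(b) Some $N^0\in\mathcal M$ satisfies $N^0_K=1$ and $\phi_l(N^0)=0$ for all $l\in J$.*

*Proof.* **Step I: a universal solution.** Let $\mathcal F$ be the left $\mathcal D$-module generated by symbols $a_j$ ($j\in J$), $v_i$ ($i\notin S$) and $b$, subject only to the relations $\partial_ia_j=0$ for $i\notin\mathrm{fam}(j)$. Thus $Pa_j=0$ in $\mathcal F$ exactly when $P|_{W_j}=0$. Set $a_j=0$ for roots and $v_s=0$ for $s\in S$. Let
$$H=\sum_{j}\mu_ja_j+\sum_{i}(\partial_iL)\,v_i+(0,\dots,0,b)^\top\in\mathcal F^K,$$
and let $\bar{\mathcal F}=\mathcal F/\sum_u\mathcal DH_u$.

The symmetric algebra of the $\mathbb F$-vector space $\bar{\mathcal F}$ is a polynomial ring. The $\partial_i$ extend by the Leibniz rule to commuting derivations of this ring and of its fraction field $\mathbb L$. The module $\bar{\mathcal F}$ embeds in $\mathbb L$. In $\mathbb L$ we have
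$$\sum_j\mu_j\eta_j+(0,\dots,0,b)^\top=0,\qquad\text{where}\quad \eta_j=a_j+\sum_{p\in\mathrm{fam}(j)}(\partial_pe_j)\,v_p .\tag{6}$$

**Step II: all $\eta_j$ vanish.** Let $\bar\mu_j$ consist of the first $K-1\ge n+2$ entries of $\mu_j$. Suppose that some $\eta_l\ne0$, and take the largest such $l$. By (6), $\bar\mu_l$ lies in the $\mathbb L$-span of the $n+1$ vectors
$$\sum_{j<l}\bar\mu_ja_j,\qquad \sum_{j<l}\bar\mu_j\,\partial_ie_j\quad(i\notin S).$$

Let $\mathbb F_l$ be the field generated over $\mathbb Q$ by the derivatives of all the $e_j$ and by the $\ell^{(h)}_{uj}(\epsilon_j)$ with $j<l$, $h\geq1$. The displayed vectors have entries in $\mathbb F_l(a_1,\dots,a_{l-1})$. Some nonzero row vector over this field annihilates all of them, and therefore annihilates $\bar\mu_l$. Let $u_0$ index one of its nonzero entries.

Let $\mathbb F'$ be generated over $\mathbb F_l$ by the $\ell^{(h)}_{ul}(\epsilon_l)$ with $u\ne u_0$, $h\ge1$. We have shown that
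$$\ell'_{u_0l}(\epsilon_l)\in\mathbb F'(a_1,\dots,a_{l-1}).$$
Since $\partial_la_j=0$ for $j<l$, this field is closed under $(\partial_le_l)^{-1}\partial_l$. It therefore contains $\ell^{(h)}_{u_0l}(\epsilon_l)$ for every $h\ge1$. These infinitely many elements are algebraically independent over $\mathbb F'$, while the field is finitely generated over $\mathbb F'$. This is a contradiction.

Thus all $\eta_j$ vanish, and (6) gives $b=0$ in $\bar{\mathcal F}$. In other words, $b=\sum_uN^0_uH_u$ in $\mathcal F$ for some $N^0\in\mathcal D^K$. Comparing the terms in $v_i$, $a_l$ and $b$ proves (b).

**Step III: each $v_j$ depends only on $\xi_j$.** The equations $\eta_j=0$ give $v_j=0$ for roots. Solving them for $v_j$ in increasing order of $j$ gives
$$\partial_iv_j=0\quad\text{for }i>j.\tag{7}$$
We prove by decreasing induction on $j\in J$ that
$$\partial_iv_p=0\quad\text{for }p\in\mathrm{fam}(j),\ i\notin\mathrm{fam}(j).\tag{8}$$

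First we claim that
$$\partial_qv_j=0\quad\text{for }q\in\mathrm{pa}(j).\tag{9}$$
This is clear if $j\in S$. Otherwise $j$ is not surrounded, so it has a child $c$ with $q\notin\mathrm{fam}(c)$. Then (8) for $c$ gives (9).

Now fix $q\in\mathrm{pa}(j)$ and $i\notin\mathrm{fam}(j)$. Put $w_p=\partial_iv_p$ and $\gamma_p=\partial_pe_j/\partial_je_j$. Applying $\partial_i$ to $\eta_j=0$ gives
$$w_j+\sum_{p\in\mathrm{pa}(j)}\gamma_pw_p=0.$$
Applying $\partial_q$ and using (9), we obtain
$$\sum_{p\in\mathrm{pa}(j)}\big[(\partial_q\gamma_p)\,w_p+\gamma_p\,\partial_qw_p\big]=0.\tag{10}$$
By (7), the coefficients $w_p$ and $\partial_qw_p$ in (10) are annihilated by $\partial_j$. They must therefore vanish if the Wronskian, with respect to $\partial_j$, of the $2|\mathrm{pa}(j)|$ elements $\gamma_p,\partial_q\gamma_p$ is nonzero.

This Wronskian is a rational function over $\mathbb Q$ of the derivatives of $e_j$. By algebraic independence, it is enough to find one function for which it is nonzero. With $t=\xi_j$, take
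$$e=t+\sum_{p\in\mathrm{pa}(j)}\xi_p\big(A_p(t)+\xi_qB_p(t)\big).$$
At $\xi_{\mathrm{pa}(j)}=0$ this gives
$$\gamma_p=A_p,\qquad \partial_q\gamma_p=(1+\mathbf 1_{p=q})B_p-A_pA_q' .$$
We can choose the polynomials $A_p,B_p$ so that these functions are $1,t,\dots,t^{2|\mathrm{pa}(j)|-1}$, whose Wronskian is a nonzero constant.

Hence $w_p=0$ for all parents $p$, and then $w_j=0$. This proves (8). Together, (8) and (9) show that $\partial_iv_j=0$ for all $i\ne j$.

**Step IV: isolating a mechanism.** For $j\in J$, we have $a_j=-\sum_{p\in\mathrm{fam}(j)}(\partial_pe_j)v_p$ in $\bar{\mathcal F}$. Since $\dim W_j\ge2$, Lemma 9 gives $M\in\mathcal D$ with $M|_{W_j}\ne0$ and
$$\big(M\circ(\partial_pe_j)\big)\big|_{\Bbbk[[\xi_p]]}=0\qquad\text{for all }p\in\mathrm{fam}(j).$$
Every term of $M\circ(\partial_pe_j)$ thus contains a derivative $\partial_i$ with $i\ne p$. By Step III, $Ma_j=0$ in $\bar{\mathcal F}$. Hence $Ma_j=\sum_uN^j_uH_u$ in $\mathcal F$ for some $N^j$, and comparing terms proves (a). ∎

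*Proof of Proposition 11.* For $1\le r\le m$, let $\mathcal M_r\subseteq\mathcal M$ be the common kernel of the $\phi_j$ with $\dim W_j>r$. Define $\hat{\mathcal M}_r$ in the same way from the $\hat\phi_k$. We prove the following statement by decreasing induction on $r$.

> $(\mathrm H_r)$ The blocks $W_j$ and $\hat W_k$ of dimension greater than $r$ coincide, counted with multiplicity, and $\mathcal M_r=\hat{\mathcal M}_r$.

The statement $(\mathrm H_m)$ is trivial. Assume $(\mathrm H_r)$ with $r\ge2$. For $j$ with $\dim W_j=r$, let $I_j=\{k\in\hat J:\hat W_k=W_j\}$. We claim that
$$N\in\mathcal M_r\ \text{ and }\ \hat\phi_k(N)=0\text{ for all }k\in I_j\quad\Longrightarrow\quad\phi_j(N)=0.\tag{11}$$

Let $N$ satisfy the left side. By $(\mathrm H_r)$, we have $\hat\phi_k(N)=0$ whenever $\dim\hat W_k>r$. No other block $\hat W_k$ with $k\notin I_j$ contains $W_j$, and no $\hat U_k$ does. If $\phi_j(N)\ne0$, Lemma 9 therefore gives $M$ such that $MN$ satisfies the hypotheses of Lemma 12 while $\phi_j(MN)\ne0$. This contradiction proves (11).

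The element $N^j$ of Lemma 13 lies in $\mathcal M_r$, so (11) shows that $I_j$ is nonempty. Distinct nodes of a DAG have distinct families, so the sets $I_j$ are disjoint. Thus $\hat{\mathcal G}$ has at least as many families of cardinality $r$ as $\mathcal G$. If it had more, then $(\mathrm H_r)$ would give
$$\mathrm{size}(\hat{\mathcal G})-\mathrm{size}(\mathcal G)\ge(m+1)^{r-1}-m(m+1)^{r-2}>0 .$$
Hence each $I_j$ is a singleton $\{\kappa(j)\}$, and these singletons account for all the blocks $\hat W_k$ of dimension $r$.

By (11) and Lemma 10, the maps $\phi_j$ and $\hat\phi_{\kappa(j)}$ have the same kernel in $\mathcal M_r$. Intersecting these kernels over $j$ gives $(\mathrm H_{r-1})$.

The statement $(\mathrm H_1)$ provides the bijection $\kappa$. It also shows that $N^0\in\hat{\mathcal M}_1$, so every $\hat\phi_k(N^0)$ vanishes. Suppose that some $U_j$ differs from every $\hat U_k$. Since $N^0_K=1$, Lemma 9 gives $M$ with $(MN^0_K)|_{U_j}\ne0$ and $(MN^0_u)|_{\hat U_k}=0$ for all $u,k$. This contradicts Lemma 12. ∎

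### A.4 Proof of Theorem 5

We write $\alpha\parallel\beta$ when two nonzero covectors are proportional. Put
$$V_j=\operatorname{span}\{d\xi_i:i\in\mathrm{fam}(j)\},\qquad \hat V_k=\operatorname{span}\{dz_i:i\in\widehat{\mathrm{fam}}(k)\}.$$

**Step I: the polynomial $Q$.** Taking linear parts in Proposition 11 gives the following conclusion.

> (C) There is a bijection $\kappa:J\to\hat J$ with $V_j=\hat V_{\kappa(j)}$, and every $d\epsilon_j$ is proportional to some $d\hat\epsilon_k$.

Fix $\hat{\mathcal G}$. Add to the language of fields one constant for each coefficient of each series in Section A.3, including $z$. Consider the following first-order sentences:

- the axioms for fields of characteristic zero;
- the assumptions on the series in Section A.3, with (5) imposed coefficient by coefficient;
- the negation of (C);
- the sentence $P\neq0$, for every nonzero integer polynomial $P$ in the positive-degree coefficients of the $e_j$ ($j\in J$) and $\ell_{uj}$.

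Each coefficient of (5) is a polynomial equation in finitely many constants, because all the series have zero constant term. By Proposition 11, these sentences cannot all hold. By the compactness theorem (Marker, 2002, Section 2.1), some finite subset already cannot hold.

Let $Q_0$ be the product of the polynomials $P$ in these finite subsets, over the finitely many admissible graphs $\hat{\mathcal G}$. Then (C) holds for all real series that satisfy the assumptions preceding Proposition 11 and have $Q_0\ne0$.

Let $Q$ be the product of $Q_0$, all the $\partial_pe_j$ with $j\in J$ and $p\in\mathrm{fam}(j)$, and the determinant
$$\det(\partial_iL_u)_{u\le n,\ i\notin S}.$$
This determinant is a nonzero polynomial in the quantities (3). To see this, take $\partial_pe_j=\mathbf 1_{p=j}$ and let the $\mu_i$ with $i\notin S$ be the first $n$ unit vectors.

Now consider a true model for which $\Omega=\{\xi:Q\ne0\}$ is dense, and a fitting model with $\mathrm{size}(\hat{\mathcal G})\le\mathrm{size}(\mathcal G)$.

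**Step II: removing the nuisance variables.** The likelihood ratios of the two models agree almost everywhere, and hence everywhere by continuity. Thus $(\xi_S,L)$ is a smooth function of $\xi$, and also a smooth function of $z$. For $\xi\in\Omega$ it has rank $m$, so
$$\operatorname{span}(d\xi_1,\dots,d\xi_m)=\operatorname{span}(dz_1,\dots,dz_m).$$
By continuity, this equality holds on all of $\mathcal X$. Therefore $z$ does not depend on $\omega$, and $\xi$ does not depend on $\hat\omega$. It follows that $\xi\mapsto z$ is a diffeomorphism of $\mathbb R^m$.

At a point of $\Omega$, take Taylor series and drop their constant terms. These series satisfy the assumptions of Section A.3, so (C) holds at that point.

**Step III: recovery at a point of $\Omega$.** Call a subspace a *$z$-subspace* if it is spanned by some of the $dz_k$. Intersections of $z$-subspaces are $z$-subspaces. If a $z$-subspace contains a covector, it contains every $dz_k$ in the expansion of that covector.

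By (C), each $V_j$ with $j\in J$ is a $z$-subspace, and the bases $d\epsilon$ and $d\hat\epsilon$ agree up to order and scale. Since $Q\neq0$, the expansion of $d\epsilon_i$ in the basis $d\xi$ has support exactly $\mathrm{fam}(i)$.

*Non-root factors.* Let $j\in J$. If $j\in S$, set $\pi(j)=j$. Otherwise $j$ is not surrounded, so the intersection of $V_j$ with the spaces $V_c$ of its children is the line spanned by $d\xi_j$. In both cases, $d\xi_j\parallel dz_{\pi(j)}$ for some $\pi(j)$.

The node $\pi(j)$ is not a root. Otherwise $d\xi_j$ would be proportional to some $d\epsilon_i$, which would force $\mathrm{fam}(i)=\{j\}$. Hence $\pi:J\to\hat J$ is a bijection.

Let $\tau=\kappa^{-1}\pi$. Then $d\xi_j\in\hat V_{\pi(j)}=V_{\tau(j)}$, so $j\le\tau(j)$ for every $j\in J$. A permutation with this property is the identity. Thus $\hat V_{\pi(j)}=V_j$.

*Exogenous variables.* For $j\in J$, define $\sigma(j)$ by $d\hat\epsilon_{\pi(j)}\parallel d\epsilon_{\sigma(j)}$. This covector lies in $V_j$, so $\sigma(j)\in\mathrm{fam}(j)$. Its expansion in the basis $dz$ involves $dz_{\pi(j)}$. Consequently, for $c\in J$,
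$$d\epsilon_{\sigma(j)}\in V_c\quad\Longrightarrow\quad j\in\mathrm{fam}(c).\tag{12}$$
If $\sigma(j)$ were a non-root parent of $j$, then (12) with $c=\sigma(j)$ would contradict acyclicity. Hence either $\sigma(j)=j$, or $\sigma(j)$ is a root parent $r$ of $j$. In the second case we call $(r,j)$ a *swapped pair*. By (12), $j$ is then the first child of $r$ in our numbering.

The roots of $\hat{\mathcal G}$ carry the exogenous variables whose indices lie outside $\sigma(J)$. Up to scale, the basis $dz$ therefore consists of

- the $d\xi_i$, for every $i$ that is not a swapped root, and
- the $d\epsilon_j$, for every swapped pair $(r,j)$.

This list does not contain $d\xi_r$ for a swapped root $r$, so swapped roots are unlabeled. Extend $\pi$ to the roots by requiring $dz_{\pi(r)}\parallel d\xi_r$ if $r$ is not swapped, and $dz_{\pi(r)}\parallel d\epsilon_j$ for a swapped pair $(r,j)$. Then $\pi$ is a permutation that fixes $S$ pointwise.

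*Swapped roots are private.* Let $(r,j)$ be a swapped pair. We compare the coefficients of $dz_{\pi(r)}$ on the two sides of
$$d\epsilon_j=\sum_{p\in\mathrm{fam}(j)}(\partial_pe_j)\,d\xi_p .$$
On the left, the coefficient is nonzero. If $p$ is not a swapped root, then $d\xi_p$ is a different basis vector and contributes nothing. If $(p,j')$ is another swapped pair, then $j'<j$ because $j'$ is the first child of $p$. In that case $d\xi_p$ lies in the $z$-subspace $V_{j'}$, which does not contain $d\epsilon_j$, and again it contributes nothing.

So $dz_{\pi(r)}$ occurs in the expansion of $d\xi_r$. For each child $c$ of $r$, we have $d\xi_r\in V_c$ and hence $d\epsilon_j\in V_c$. This means that $\mathrm{fam}(j)\subseteq\mathrm{fam}(c)$. Thus $r$ is private with partner $j$.

*The graph.* We have shown that $dz_{\pi(p)}\in V_c$ for all $c\in J$ and $p\in\mathrm{fam}(c)$. Since $V_c=\hat V_{\pi(c)}$ has dimension $|\mathrm{fam}(c)|$, it follows that $\widehat{\mathrm{fam}}(\pi(c))=\pi(\mathrm{fam}(c))$. Hence $\pi$ is a graph isomorphism.

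**Step IV: from points to functions.** Step III assigns to each point of $\Omega$ a *pattern*, consisting of $\pi|_J$ and the matching between the bases $d\epsilon$ and $d\hat\epsilon$. The pattern determines the swapped pairs and the rest of $\pi$.

For each pattern that occurs, the set of points of $\mathbb R^m$ where its proportionalities hold is closed. These sets are disjoint, because $dz$ and $d\hat\epsilon$ are bases at every point. There are finitely many of them and their union contains $\Omega$, so they cover $\mathbb R^m$. By connectedness, one pattern holds everywhere.

Finally, suppose that a coordinate of one global coordinate system on $\mathbb R^m$ has differential everywhere proportional to that of a coordinate of another. Then it is a function of that coordinate alone. This function is onto and has nonvanishing derivative, so it is a diffeomorphism of $\mathbb R$. Applying this to the pairs $(\xi,z)$ and $(\epsilon,\hat\epsilon)$, and recalling that roots equal their exogenous variables, gives every relation in Definition 3. ∎

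### A.5 Proof of Proposition 6

Let $h$ bound the order of the derivatives in $Q$. Let $A_j,B_j,C_{uj}$ be polynomials of degree at most $h$ with independent standard Gaussian coefficients. For $\tau>0$ and $j\in J$, write $t=\xi_j$ and $w=\xi_{\mathrm{pa}(j)}$, and set
$$\tilde e_j(t,w)=e_j(0,w)+\tau\tanh A_j(w)+\int_0^t\partial_se_j(s,w)\,e^{\tau\tanh B_j(s,w)}\,ds .$$
For $u\ge1$ and all $j$, set $\tilde p_{uj}\propto p_{uj}\,e^{\tau\tanh C_{uj}}$. Since $\tanh$ is bounded, this defines a model. It converges to the original one, with all derivatives on compact sets, as $\tau\to0$.

Fix $\xi$. The derivatives of order at most $h$ of each random polynomial at a given point have a joint density. Composing with a smooth scalar function that has nonvanishing derivative preserves this property. So does multiplying by a fixed nonvanishing function, or adding a fixed function.

Thus $B_j$ gives a joint density to the derivatives of $\tilde e_j$ that involve $t$. Given $B_j$, the polynomial $A_j$ does the same for the remaining derivatives. Given both, $C_{uj}$ does the same for the derivatives of $\tilde\ell_{uj}$ at $\tilde e_j(\xi)$. The arguments of $Q$ therefore have a joint density, and $Q\ne0$ almost surely. This holds simultaneously on a countable dense set of points.

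In the analytic case, $Q$ is a real analytic function of $\xi$. If it is nonzero at one point, it is nonzero on a dense set. ∎

### A.6 Proofs of Corollaries 7 and 8

The true model minimizes both terms of (4), so every global minimizer does too. The first term then forces $\hat q_u=q_u$ for all $u$. The second forces $z_s=\mathbb E(y_s\mid x)=\xi_s$ almost everywhere, and hence everywhere by continuity. Thus every minimizer fits. In both cases of Corollary 7 its graph is no larger than $\mathcal G$, and Theorem 5 applies.

Under exact recovery, the two SCMs differ only by a permutation and by scalar reparametrizations of the factors and exogenous variables. Their structural equations and exogenous laws correspond. Hence so do the solutions obtained after replacing some equations by constants.

The two generators induce the same conditional law of $x$ at corresponding factor values. This holds almost everywhere because the joint laws agree, and everywhere because both conditional laws are weakly continuous. The interventional laws of $x$ therefore agree. If $m_0=0$, the generators agree pointwise at corresponding factor values, which gives the assertion about counterfactuals. ∎
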